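# Simulated Annealing with Errors That Do Not Vanish

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greening proved that simulated annealing converges under a logarithmic schedule when its cost errors shrink in proportion to the temperature. We show that the errors need not shrink, and find exactly how large they may be.

The space has $N$ states and a symmetric, irreducible generator. Each observed cost difference may be wrong by up to $\gamma$, depending on the move, the time and the whole history. All probabilities are worst cases over such errors and over starting states.

We prove four results. 1) Under any nonincreasing schedule $T_t\to0$, annealing converges to the global minima if and only if $\gamma<\gamma^*$ and $\sum_t e^{-d(\gamma)/T_t}=\infty$. Finite formulas give $\gamma^*>0$ and $d(\gamma)$, and the criterion extends to every target set. 2) Both constants obey sharp bounds in terms of path length. 3) At a fixed temperature, errors can inflate a state's probability at late times by $e^{\binom N2\gamma/T}$ and no more, up to factors depending only on $N$. Under slow cooling, the largest limiting excess cost over all $N$-state spaces has order $N^2\gamma$. 4) If $\gamma<\gamma^*$ and $d(\gamma)>0$, the best failure probability of a nonincreasing $n$-step schedule is $n^{-\alpha+o(1)}$, with $\alpha$ explicit. A geometric schedule depending only on $n$ attains it.

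Categories and Subject Descriptors: G.1.6 [**Optimization**]: *simulated annealing*; G.3 [**Probability and Statistics**]: *Markov processes*

General Terms: Algorithms, theory.

Additional Key Words and Phrases: Range-errors, cooling schedules, spanning forests, controlled Markov chains.

## 1. *Introduction*

Simulated annealing seeks a minimum of a cost function $C$ on a finite set $S$. At time $t$ it draws a trial state $y$ near its current state $x$, and moves there with probability $e^{-(C(y)-C(x))^+/T_t}$. Here $z^+=\max(z,0)$, and the temperature $T_t$ falls with time.

### 1.1. *Errors*

A fast implementation seldom sees $C(y)-C(x)$ itself. It may use a cheap approximation, or read variables that another processor has already changed. Greening [10] modeled such inaccuracies as *range-errors*, about which only a bound is known.

His convergence theorem [10, Theorem 5.3] says that a sufficiently slow logarithmic schedule still finds the optimum if the error range is $O(T_t)$. This demands unlimited accuracy as the system cools. His equilibrium bound [10, Theorem 3.1] says that a range $\gamma$ changes state probabilities by a factor of at most $e^{\gamma/T}$. Its proof fixes one error per state. Errors from stale data, however, depend on the move and on the past.

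### 1.2. *The Problem*

We assume only a bound on the errors, and ask three questions.

¶ *Convergence*: Exactly which error ranges and schedules guarantee an optimal outcome?

¶ *Quality*: When the errors are too large for that, how bad can the outcome be?

¶ *Speed*: How small can the failure probability be after $n$ steps?

### 1.3. *Prior Work*

For accurate costs, Hajek [12] proved that a nonincreasing schedule $T_t\to0$ succeeds exactly when $\sum_te^{-d^*/T_t}=\infty$. Here $d^*$ is the greatest depth of a non-global local minimum. Tsitsiklis [16] treated transition probabilities known up to constant factors, and Greening's theorem rests on that work.

Other convergence theorems also require the errors to vanish. Gelfand and Mitter [8] take Gaussian noise of size $o(T_t)$. Gutjahr and Pflug [11] and Bouttier and Gavra [2] take polynomially decreasing sampling noise. Del Moral and Miclo [6] allow transition exponents that converge. For a fixed set of transition exponents, Catoni [4], Trouvé [15], and Cot and Catoni [5] found the optimal finite-time exponent and schedules that attain it.

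Errors that neither vanish nor change with time have been studied at equilibrium. Candogan, Ozdaglar and Parrilo [3] obtain a loss linear in $N$ for logit dynamics. A bound of Maes and Netočný [13, Corollary II.2] gives the factor $e^{(N-1)\gamma/T}$ when each move has a fixed error. We will see that the loss becomes quadratic when errors change with time.

We borrow four tools:

- forest formulas, from Freidlin and Wentzell [7], in the form given in [14];
- path reversal in a forest, as in [13];
- the fact that orderings of the states give the extreme chains among those with interval-valued probabilities, as in Givan, Leach and Dean [9];
- bounded variation in the temperature, which Anily and Federgruen [1] applied to equilibrium distributions.

### 1.4. *Contents*

§2 defines the model and reduces worst-case estimates to forest weights.

§3 shows that, for errors depending on the move and the time, the exponent in Greening's upper equilibrium bound must be multiplied by exactly $\binom N2$.

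§4 contains the main result, Theorem 4.4. It is a necessary and sufficient condition for convergence to any given set, uniformly over the errors. It covers every nonincreasing schedule tending to zero, with a range that is constant or approaches its limit as in (14). Greening's theorem and Hajek's criterion for symmetric generators are special cases.

§5 gives sharp bounds on the constants in that condition, and bounds the outcome cost for every range.

§6 finds the optimal finite-time exponent for constant ranges below the threshold. §7 summarizes.

## 2. *Properties of Inaccurate Annealing*

Let $N=|S|\ge2$. The generation matrix $G$ is stochastic, symmetric and irreducible. A *move* is a pair $(x,y)$ with $x\ne y$ and $G_{xy}>0$.

The cost $C$ is not constant and has minimum $0$. Let $S_0$ be the set of global minima and $\Delta$ the least positive cost. Write $\beta=1/T$, and let $\pi_s\propto e^{-\beta C(s)}$ be the Boltzmann distribution. For $B\subseteq S$, let $\tau_B$ be the first time $t\ge0$ at which the process is in $B$.

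### 2.1. *Runs and Biases*

For inverse temperature $\beta$ and range $\gamma\ge0$, put

$$\underline P_{xy}=G_{xy}e^{-\beta(C(y)-C(x)+\gamma)^+},\qquad \overline P_{xy}=G_{xy}e^{-\beta(C(y)-C(x)-\gamma)^+}.\tag{1}$$

DEFINITION 2.1. *A* run *with parameters $(\beta_t,\gamma_t)$ is a process on $S$, with any initial distribution, such that for $x=X_t$ and all $y\neq x$,*

$$\underline P_{xy}\le\Pr(X_{t+1}=y\mid X_0,\dots,X_t)\le\overline P_{xy},\tag{2}$$

*where the bounds are evaluated at $(\beta_t,\gamma_t)$.*

These are exactly the processes obtained when the cost difference observed at step $t$ is wrong by at most $\gamma_t$. The error may depend on the past and on the trial state, but not on the random number that decides acceptance.

In particular, we get a run if both costs in each comparison have errors in a common interval of length $\gamma_t$. When that interval is fixed, this includes programs that store the cost of the current state.

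Since $z^+-(-z)^+=z$, we have

$$\pi_x\overline P_{xy}=e^{\beta\gamma}\pi_y\underline P_{yx}.\tag{3}$$

A *bias* is a total order $\prec$ on $S$. It gives each move the weight

$$V(x,y)=\begin{cases}(C(y)-C(x)-\gamma)^+&\text{if }x\prec y,\\ (C(y)-C(x)+\gamma)^+&\text{if }y\prec x.\end{cases}\tag{4}$$

The Markov chain $P^\prec$ with off-diagonal entries $G_{xy}e^{-\beta V(x,y)}$ is a run. By (4), reversing a path of $j$ moves from $x$ to $y$ raises its total weight by at most

$$C(x)-C(y)+j\gamma.\tag{5}$$

### 2.2. *Forests*

A *forest* $F$ is a set of moves with no directed cycle and at most one move out of each state. Its set of *roots*, $\rho(F)$, consists of the states with no outgoing move. Write $x\leadsto y$ if following $F$ from $x$ ends at the root $y$. Let $V(F)$ be the sum of the weights of its moves, and $P(F)$ the product of their probabilities under a chain $P$.

LEMMA 2.2 (Forest formulas). *Suppose $B$ is reachable from every state and $x,y\notin B$. The expected number of visits to $y$ before $\tau_B$, starting at $x$, is*

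$$\Gamma_B(x,y)=\frac{\sum_{F:\ \rho(F)=B\cup\{y\},\ x\leadsto y}P(F)}{\sum_{F:\ \rho(F)=B}P(F)}.\tag{6}$$

*For $\lambda>0$ and all $x,y$,*

$$R_\lambda(x,y):=\sum_{j\ge0}\frac{\lambda\,(P^j)_{xy}}{(1+\lambda)^{j+1}}=\frac{\sum_{F:\ x\leadsto y}\lambda^{|\rho(F)|}P(F)}{\sum_F\lambda^{|\rho(F)|}P(F)}.\tag{7}$$

*Proof.* Formula (6) is [14, Theorem 1.2 and (1.7)]. For (7), apply (6) to the chain that follows $P/(1+\lambda)$ and otherwise jumps to a new absorbing state. □

The exponents of these ratios are the constants we need. For nonempty $B$, $y\notin B$ and $\theta\ge0$, define

$$d_B(y,\gamma)=\max_\prec\Big[\min_{\rho(F)=B}V(F)-\min_{\rho(F)=B\cup\{y\}}V(F)\Big],\tag{8}$$

and, for any states $x,y$,

$$D_\gamma(x,y,\theta)=\min_\prec\Big[\min_{F:\,x\leadsto y}\big(V(F)+\theta|\rho(F)|\big)-\min_F\big(V(F)+\theta|\rho(F)|\big)\Big].\tag{9}$$

Put $d_B(\gamma)=\max_{y\notin B}d_B(y,\gamma)$, with $d_S=0$, and write $d(\gamma)=d_{S_0}(\gamma)$.

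These functions are nonnegative and piecewise linear, with finitely many pieces. They are $2N$-Lipschitz in $\gamma$ and in $\theta$. For large $\theta$ only forests with one root matter in (9), so $D_\gamma$ is eventually constant in $\theta$.

DEFINITION 2.3. *At range $\gamma$, state $x$* feeds *$y$ if $D_\gamma(x,y,\theta)=0$ for some $\theta\ge0$. A set is* closed *if none of its states feeds a state outside it. Unions of closed sets are closed, so each $B$ has a largest closed subset, written $B^\circ$.*

Informally, $x$ feeds $y$ if errors can carry the process from $x$ to $y$ and keep it there for a time comparable to the journey.

The *margin* of a nonempty proper subset $B$ is the minimum of $D_\gamma(x,y,\theta)$ over $x\in B$, $y\notin B$ and $\theta\ge0$. It is continuous in $\gamma$, and it is positive exactly when $B$ is closed.

### 2.3. *Worst-Case Estimates*

In this subsection $\beta$ and $\gamma$ are constant.

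LEMMA 2.4. *Let $f\ge0$ be a function on $S$, let $\lambda\ge0$, and suppose $\lambda>0$ or $B\neq\emptyset$. Let $u(x)$ be the supremum, over runs starting at $x$, of*

$$\mathrm E\sum_{j<\tau_B}(1+\lambda)^{-j-1}f(X_j).$$

*Then one bias attains this supremum for all $x$. Whenever $X_t\notin B$, every run satisfies*

$$\mathrm E[u(X_{t+1})\mid X_0,\dots,X_t]\le(1+\lambda)u(X_t)-f(X_t).\tag{10}$$

*Proof.* Let $u^\prec$ be the expectation under $P^\prec$. It vanishes on $B$ and satisfies $P^\prec u^\prec=(1+\lambda)u^\prec-f$ off $B$. Among these functions choose $v$ with the largest sum of values. Let $\prec'$ list the states in nondecreasing order of $v$.

Of all transition probabilities allowed by (2), those of $P^{\prec'}$ maximize the expected next value of $v$. Hence $f'=P^{\prec'}v-(1+\lambda)v+f$ is nonnegative off $B$. The function $u^{\prec'}-v$ is the expectation under $P^{\prec'}$ with $f'$ in place of $f$. By the choice of $v$, we must have $f'=0$.

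Thus $v$ satisfies (10) along every run. Summing that inequality with discount factors gives $u\le v$, so $u=v$. □

Write $\asymp$ for equality up to positive factors depending only on $G$. Since $P^\prec(F)\asymp e^{-\beta V(F)}$, Lemmas 2.2 and 2.4 give, for nonempty $B\ne S$,

$$\sup\mathrm E_y[\text{visits to }y\text{ before }\tau_B]\asymp e^{\beta d_B(y,\gamma)},\qquad \sup\mathrm E\,\tau_B\asymp e^{\beta d_B(\gamma)}.\tag{11}$$

With $\lambda=e^{-\beta\theta}$ they also give

$$\sup\mathrm E_x\sum_{j\ge0}\frac{\lambda\,\mathbf 1(X_j=y)}{(1+\lambda)^{j+1}}\asymp e^{-\beta D_\gamma(x,y,\theta)}.\tag{12}$$

The suprema are over runs. Letting $\beta\to\infty$ shows that $d_B(\gamma)$ is nondecreasing in $\gamma$ and nonincreasing in $B$, and that $D_\gamma$ is nonincreasing in $\gamma$.

LEMMA 2.5. *Let $B\ne\emptyset$ and $y\notin B$. Let $u(x)$ be the largest expected number of visits to $y$ before $\tau_B$, starting at $x$, and let $g=u(y)$. For every run and $i\ge1$,*

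$$\Pr\nolimits_x(\text{at least }i\text{ visits to }y\text{ before }\tau_B)\le\frac{u(x)}g\Big(1-\frac1g\Big)^{i-1}.\tag{13}$$

*Proof.* Use (10) with $\lambda=0$ and $f=\mathbf 1_{\{y\}}$. The process $u(X_t)$, stopped at $\tau_B$, is a nonnegative supermartingale. So a run from $x$ reaches $y$ before $B$ with probability at most $u(x)/g$. One step after a visit to $y$, the expected value of $u$ is at most $g-1$. Each return therefore has conditional probability at most $1-1/g$. □

## 3. *Fixed Temperature Properties*

When errors change with time, a run need not have an equilibrium. At constant $\beta$ and $\gamma$ we therefore study

$$p_s=\limsup_{t\to\infty}\ \sup_{\text{runs}}\Pr(X_t=s).$$

LEMMA 3.1. *Let $B\ne\emptyset$ and $n=N-|B|\ge1$. For $a\in B$, let $q_a(j)$ be the supremum of $\Pr(X_1,\dots,X_j\notin B)$ over runs from $a$. Then*

$$\sum_{a\in B}\pi_a\sum_{j\ge1}q_a(j)\le n\,e^{n\beta\gamma}\sum_{y\notin B}\pi_y.$$

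*Proof.* For $y\notin B$, take $u$ from Lemma 2.5 and put $z_a(y)=\sum_{x\notin B}\overline P_{ax}u(x)$. If $X_1,\dots,X_j\notin B$, then some $y\notin B$ occurs at least $\lceil j/n\rceil$ times. Summing (13) over $j$ and $y$ gives

$$\sum_jq_a(j)\le n\sum_{y\notin B}z_a(y).$$

Fix $y$, and let $P=P^\prec$ attain $u$. By (6),

$$\sum_{a\in B}\pi_az_a(y)=\frac{\sum_{a,x,F}\pi_a\overline P_{ax}P(F)}{\sum_{\rho(F')=B}P(F')}.$$

The upper sum is over moves $(a,x)$ leaving $B$ and forests $F$ with roots $B\cup\{y\}$ and $x\leadsto y$.

In $F$, reverse the path from $x$ to $y$ and add the move $(x,a)$. This gives a forest $F'$ with roots $B$. The path from $y$ in $F'$ determines $(a,x,F)$, so the map is injective. That path has at most $n$ moves, so (3) gives

$$\pi_a\overline P_{ax}P(F)\le e^{n\beta\gamma}\pi_yP(F').$$

Hence $\sum_a\pi_az_a(y)\le e^{n\beta\gamma}\pi_y$. □

THEOREM 3.2. *For every state $s$,*

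$$p_s\le(N!)^2\,e^{\binom N2\gamma/T}\,\pi_s.$$

*Conversely, for all $N\ge2$, $T>0$ and $\gamma>0$, there are $G$, $C$ and $s$ with*

$$p_s\ge\frac1{2\,N!}\,e^{\binom N2\gamma/T}\,\pi_s.$$

*Proof.* Number the states $1,\dots,N$ by nondecreasing cost. Let $M_k=\max_{i\le k}p_i/\pi_i$, so $M_1\le N$. Take $B=\{1,\dots,k\}$ and $n=N-k$. Splitting at the last visit to $B$,

$$\Pr(X_t=k+1)\le\Pr(\tau_B>t)+\sum_{j=1}^t\sum_{a\in B}\Pr(X_{t-j}=a)\,q_a(j).$$

By (11), the first term tends to zero uniformly over runs. Dominated convergence and Lemma 3.1 give $p_{k+1}\le M_k\,n^2e^{n\beta\gamma}\pi_{k+1}$. So $M_{k+1}\le n^2e^{n\beta\gamma}M_k$. Multiplying over $k$ proves the upper bound.

For the converse, place the states on a line in the order $1,3,5,\dots,6,4,2$. For $k<N$, the set $I_k=\{k,\dots,N\}$ is an interval with endpoints $k$ and $k+1$. Give the edge joining $k$ to $I_{k+1}$ generation probability $\delta^{N-k}$, where $\delta\le1/4$. Put the remaining probability on the diagonal. Let

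$$C(1)=0,\qquad C(k+1)=C(k)+(N-k)\gamma.$$

The errors act in phases $k=1,\dots,N-1$. Phase $k$ lasts $\lceil\delta^{-(N-k)-1/2}\rceil$ steps, and its bias lists the states by decreasing distance from $k+1$. The chain is then the accurate annealing chain for the cost $U=C+\gamma\,\mathrm{dist}(\cdot,k+1)$.

Suppose the phase starts in $I_k$, and let $\delta\to0$. The chain leaves $I_k$ during the phase with probability $O(\delta^{1/2})$. With those exits suppressed, it is lazy and reversible, with equilibrium proportional to $e^{-\beta U}$ on $I_k$. Its Dirichlet form is at least a constant times $\delta^{N-k}$ times that of a fixed irreducible chain. Its spectral gap is therefore at least a constant times $\delta^{N-k}$, and the phase ends within $o(1)$ of equilibrium.

State $k+1$ minimizes $U$ on $I_k$, so the phase ends there with probability at least $1/(N-k+1)-o(1)$. Since $I_1=S$, the phases can begin at any time and in any state. For small $\delta$ we get $p_N\ge1/(2\,N!)$. Finally, $\pi_N\le e^{-\beta C(N)}=e^{-\binom N2\beta\gamma}$. □

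The example shows where the square comes from. Errors that change direction can use the same moves many times, each time lifting the process into a costlier state.

## 4. *Convergence on General Spaces*

From now on, $K$ and $c$ denote positive constants that may change from line to line. They may depend on $G$, $C$ and $\gamma$, and in §4.2 on the parameter sequences. They never depend on the run.

### 4.1. *Nearly Constant Temperature*

Step $t$ takes $X_t$ to $X_{t+1}$. A *stretch* at level $\beta\ge1$ and range $\gamma$ is an interval of steps on which $\beta\le\beta_t\le\beta+1$ and $\gamma_t\le\gamma$.

By (1), a run on a stretch is also a run with the constant parameters $\beta$ and $\gamma+(\gamma+\max C)/\beta$. The exponents (8) and (9) are Lipschitz in the range. So the upper bounds in (11) and (12) hold within a stretch, up to a factor $K$. They also hold conditionally from a stopping time. In applying them we may continue the run past the stretch with the constant parameters.

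LEMMA 4.1. *Suppose a run is at $x$ at a stopping time $\tau$ in a stretch, and let $m\ge1$ be an integer. The conditional probability that at least $m/N$ of $X_\tau,\dots,X_{\tau+2m-1}$ equal $y$, counting only up to the end of the stretch, is at most*

$$Ke^{-\beta D_\gamma(x,y,\theta)},\qquad\text{where }\theta=(\log m)/\beta.$$

*Proof.* Take $\lambda=1/m$ in (12). On this event the sum is at least $(1+1/m)^{-2m}/N\ge e^{-2}/N$. Apply Markov's inequality. □

LEMMA 4.2. *Let steps $t_0,\dots,t_1-1$ form a stretch at level $\beta$ and range $\gamma$. Let $B$ have margin $w>0$ at that range. Then every run satisfies*

$$\Pr\big(X_{t_1}\notin B,\text{ and }X_s\in B\text{ for some }s\in[t_0,t_1]\big)\le K\beta e^{-w\beta}.$$

*Proof.* On this event, let $t_1-j$ be the time of the last visit to $B$.

Suppose $m\le j<2m$, where $m$ is a power of two. Let $\tau$ be the first visit to $B$ at or after $\max(t_0,t_1-2m+1)$. At least $m$ of $X_\tau,\dots,X_{t_1}$ lie outside $B$, so some $y\notin B$ occurs at least $m/N$ times. By Lemma 4.1, this has probability at most $Ke^{-w\beta}$.

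Let $L=\lceil e^{\beta(d_B(\gamma)+w)}\rceil$. If $j>L$, the run avoids $B$ throughout $[t_1-L,t_1]$. By (11) and Markov's inequality, this also has probability at most $Ke^{-w\beta}$. The values $j\le L$ are covered by at most $K\beta$ powers of two. □

### 4.2. *The Convergence Criterion*

Assume that

$$\begin{gathered}T_t>0\text{ is nonincreasing},\qquad T_t\to0,\qquad \gamma_t=\gamma+b_tT_t,\\ \gamma\ge0,\qquad b_t\ge0\text{ is nondecreasing},\qquad b_tT_t\to0.\end{gathered}\tag{14}$$

A constant range has $b_t=0$. Greening's hypothesis has $\gamma=0$ and $b_t$ constant. Slowly vanishing ranges, such as $\gamma_t=\sqrt{T_t}$, are also included. Closed sets refer to the limiting range $\gamma$ unless we say otherwise.

Annealing *converges robustly* to $B$ if $\sup_{\text{runs}}\Pr(X_t\notin B)\to0$.

Call a sequence of the form $ce^{-a\beta_t-kb_t}$, with $c>0$ and $a,k$ real, a *monomial*.

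LEMMA 4.3. *Under (14), a bounded quotient $z_t$ of two finite sums of monomials has finite variation: $\sum_t|z_{t+1}-z_t|<\infty$.*

*Proof.* First consider a bounded monomial $m_t$. Since $b_t=o(\beta_t)$, it has $a\ge0$. If $a=0$ or $k\ge0$, it is monotone. Otherwise $m_t\le Ke^{-a\beta_t/2}$, and

$$m_t-m_{t+1}\le m_t\big(1-e^{-a(\beta_{t+1}-\beta_t)}\big)\le2K\big(e^{-a\beta_t/2}-e^{-a\beta_{t+1}/2}\big).$$

Its total decrease is finite. Since it is bounded, its variation is finite too.

For every monomial, either it or its reciprocal is bounded. So some term of the denominator of $z_t$ dominates the others up to a constant. Divide numerator and denominator by that term. The new denominator is bounded and at least $1$, so the new numerator is bounded. All their terms are positive, hence are bounded monomials. Both sums, and therefore their quotient, have finite variation. □

THEOREM 4.4. *Assume (14), and let $B\subseteq S$. Annealing converges robustly to $B$ if and only if*

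$$B^\circ\ne\emptyset\quad\text{and}\quad\sum_t e^{-d_{B^\circ}(\gamma_t)/T_t}=\infty.\tag{15}$$

*Proof.* Both directions use normalized hitting times. For nonempty $A\neq S$, put

$$\varepsilon_t=e^{-\beta_td_A(\gamma_t)},\qquad u_t^\prec(x)=\varepsilon_t\,\mathrm E_x\tau_A,\tag{16}$$

where the expectation is for the homogeneous chain $P^\prec$ with parameters $(\beta_t,\gamma_t)$.

The weights (4) and the function $d_A$ are affine in the range on some interval $[\gamma,\gamma+\delta]$. So for large $t$, both $\varepsilon_t$ and each $P^\prec(F)$ agree with monomials. By (11), $u_t^\prec$ is bounded. By (6) and Lemma 4.3, each $u_t^\prec(x)$ has finite variation.

*Sufficiency.* Take $A=B^\circ$. We may assume $A\ne S$. The functions $u_t=\max_\prec u_t^\prec$ are bounded and have finite variation. By (10), whenever $X_t\notin A$,

$$\mathrm E[u_{t+1}(X_{t+1})\mid X_0,\dots,X_t]\le u_t(X_t)-\varepsilon_t+\|u_{t+1}-u_t\|_\infty.$$

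Let $\tau$ be the first visit to $A$ at or after a given time $t_0$. Summing up to $\min(\tau,t)$ gives

$$\Pr(\tau>t)\sum_{s=t_0}^{t-1}\varepsilon_s\le K.$$

By (15), $\Pr(\tau>t)\to0$ uniformly over runs.

Choose $\gamma'>\gamma$ at which $A$ still has a positive margin $w$. For large $k$, the set $J_k=\{s:k\le\beta_s<k+1\}$ is empty or is a stretch at level $k$ and range $\gamma'$. Fix a large $k_0$, and let $t_0$ be the first time with $\beta_{t_0}\ge k_0$.

If $\tau\le t$ and $X_t\notin A$, the last visit to $A$ lies in some $J_k$ with $k\ge k_0$. The event of Lemma 4.2 then occurs for the stretch $J_k\cap[0,t-1]$. Therefore

$$\limsup_t\ \sup_{\text{runs}}\Pr(X_t\notin A)\le K\sum_{k\ge k_0}ke^{-wk}.$$

Letting $k_0\to\infty$ proves robust convergence to $A\subseteq B$.

*Necessity.* Now take

$$A=\{x:\ \limsup_t\ \sup_{\text{runs}}\Pr(X_t=x)>0\}.$$

This set is nonempty, and annealing converges robustly to it. Robust convergence to $B$ forces $A\subseteq B$. We show that $\sum_t\varepsilon_t=\infty$ and that $A$ is closed. Then $A\subseteq B^\circ$ and $d_{B^\circ}\le d_A$, which gives (15). Again we may assume $A\neq S$.

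*Step 1: the series diverges.* Suppose it converges. Choose a bias and a state $y$ that attain $d_A$ throughout some interval $[\gamma,\gamma+\delta]$. By (6), $u_t^\prec(y)\ge2c$ for large $t$.

Run the chain with this bias and parameters $(\beta_t,\gamma_t)$, starting from the uniform distribution. Every state has positive probability at every time. Step $t$ lowers the expected value of $u^\prec_t$ by at most $\varepsilon_t$. For large $t_0$ and all $t\ge t_0$, it follows that

$$\mathrm E[u_t^\prec(X_t)\mid X_{t_0}=y]\ge2c-\sum_{s\ge t_0}\big(\varepsilon_s+\|u^\prec_{s+1}-u^\prec_s\|_\infty\big)\ge c.$$

The function $u_t^\prec$ is bounded and vanishes on $A$. So $\Pr(X_t\notin A)$ stays bounded away from zero, a contradiction.

Write $h=d_A(\gamma)$. Since $h\le d_A(\gamma_t)$, we also have $\sum_te^{-h\beta_t}=\infty$.

*Step 2: if $A$ is not closed, it leaks on a time scale that the schedule provides.* Suppose $a\in A$ feeds a state outside $A$, with bias $\prec$ and exponent $\theta$. For $P^\prec$ at parameters $(\beta_t,\gamma)$, put

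$$r^\lambda(x)=\sum_{y\notin A}R_\lambda(x,y).$$

By (7), $r^\lambda(a)\ge c$ when $\lambda=e^{-\theta\beta_t}$.

We claim that there is a monomial $\lambda_t$ with

$$\sum_t\lambda_t=\infty\quad\text{and}\quad\liminf_t\ \max_{x\in A}r^{\lambda_t}(x)>0.\tag{17}$$

If $\theta\le h$, take $\lambda_t=e^{-\theta\beta_t}$.

If $\theta>h$, let $\mu=\kappa e^{-h\beta_t}$. By (11) we can choose the constant $\kappa$ so that $\mu\,\mathrm E_x\tau_A\le1/2$ for all $x$. Let $M=\max_Ar^\mu$. Observe that $r^\mu(x)$ is the probability of being outside $A$ at an independent geometric time. That time precedes $\tau_A$ with probability at most $\mu\,\mathrm E_x\tau_A$. By lack of memory,

$$r^\mu\le M+\tfrac12\mathbf 1_{S\setminus A}.$$

For large $t$ we have $\lambda=e^{-\theta\beta_t}\le\mu$. The resolvent identity

$$R_\lambda=\tfrac\lambda\mu R_\mu+\big(1-\tfrac\lambda\mu\big)R_\lambda R_\mu$$

then gives $r^\lambda(a)\le M+\frac12r^\lambda(a)$. So $M\ge c/2$, and $\lambda_t=\mu$ satisfies (17).

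*Step 3: such a leak is impossible.* Write $r_t=r^{\lambda_t}$. By (7) and Lemma 4.3, $v_t=\|r_{t+1}-r_t\|_\infty$ is summable. By (17), some state $a'\in A$ has $\lim_t r_t(a')>0$.

By the definition of $A$, there are a constant $\eta>0$ and arbitrarily large times $t_0$ at which some run has $\mathrm E\,r_{t_0}(X_{t_0})\ge3\eta$. Choose $t_0$ so large that $\sum_{t\ge t_0}v_t\le\eta$, and that every run has $\Pr(X_t\notin A)\le\eta$ for $t\ge t_0$.

Continue this run with the bias $\prec$ at range $\gamma$, which is allowed because $\gamma\le\gamma_t$. Let $m_t=\mathrm E\,r_t(X_t)$. Since $P^\prec r_t=(1+\lambda_t)r_t-\lambda_t\mathbf 1_{S\setminus A}$,

$$m_{t+1}\ge m_t+\lambda_t(m_t-\eta)-v_t.$$

By induction,

$$m_t\ge3\eta-\sum_{s=t_0}^{t-1}v_s+\eta\sum_{s=t_0}^{t-1}\lambda_s\ \ge\ 2\eta.$$

The middle expression tends to infinity, while $m_t\le1$. This contradiction shows that $A$ is closed. □

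Let $\gamma^*$ be the infimum of the ranges at which $S_0$ is not closed. The margin is continuous and nonincreasing in the range, so $S_0$ is closed exactly when $\gamma<\gamma^*$.

COROLLARY 4.5. *Under (14), annealing converges robustly to $S_0$ if and only if*

$$\gamma<\gamma^*\quad\text{and}\quad\sum_te^{-d(\gamma_t)/T_t}=\infty.$$

*For $T_t=c/\log(t+2)$ and $\gamma_t=\gamma+bT_t$, the condition is $\gamma<\gamma^*$ and $c\ge d(\gamma)$.*

*Proof.* At range $0$ and large $\theta$, a forest minimizing $V(F)+\theta|\rho(F)|$ has one root. By (5), moving that root to any $y\in S_0$ does not raise the weight. So every state feeds every global minimum at range $0$, and hence at every range.

It follows that every nonempty closed set contains $S_0$. Thus $S_0^\circ$ equals $S_0$ if $\gamma<\gamma^*$, and is empty otherwise. Apply Theorem 4.4. For the last statement, use $d(\gamma_t)/T_t=d(\gamma)/T_t+O(1)$. □

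We show below that $\gamma^*>0$ and $d(0)=d^*$. Greening's theorem is therefore the sufficiency half of the last statement at $\gamma=0$.

When the optimum $a$ is unique, robust convergence to it is equivalent to convergence of each run separately. Indeed, with $A=\{a\}$, Steps 1–3 need only the convergence of chains that use a single bias from the start.

## 5. *Error Tolerance*

Let $\ell_B$ be the largest number of moves in a self-avoiding path whose last state is its only state in $B$. Then $\ell_B\le N-|B|$. Write $\ell=\ell_{S_0}$.

Let $H(y)$ be the minimum, over paths from $y$ to $S_0$, of the largest cost on the path. Hajek's constant is $d^*=\max_{y\notin S_0}(H(y)-C(y))$.

LEMMA 5.1. *For $x\in B$ and $y\notin B$,*

$$D_\gamma(x,y,\theta)\ge C(y)-\max_BC-\ell_B\gamma.\tag{18}$$

*Also $d(0)=d^*$, and $d(\gamma)\le d^*+(\ell-1)\gamma$ for $\gamma\le\Delta$.*

*Proof.* Given a forest with $x\leadsto y$, let $a$ be the last state of $B$ on the path from $x$. Reverse the path from $a$ to $y$. The number of roots is unchanged. By (5), the weight falls by at least $C(y)-C(a)-\ell_B\gamma$. This proves (18).

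Next take any bias, and a lightest forest with roots $S_0\cup\{y\}$. A path attaining $H(y)$ contains a move $(x,x')$ that leaves the tree rooted at $y$. Reverse the $j$ forest moves from $x$ to $y$, and add $(x,x')$. The new forest has roots $S_0$, and the weight has risen by at most

$$C(x)-C(y)+j\gamma+(C(x')-C(x)+\gamma)^+.$$

If $x'\in S_0$, then $j\le\ell-1$, and the last term vanishes because $C(x)\ge\Delta\ge\gamma$. Otherwise $j\le\ell-2$. In both cases the rise is at most $H(y)-C(y)+(\ell-1)\gamma$.

Finally let $\gamma=0$, and take a lightest forest with roots $S_0$. The path from $y$ contains a state $x$ with $C(x)\ge H(y)$. Delete the move out of $x$ and reverse the path from $y$ to $x$. The roots become $S_0\cup\{y\}$, and the weight falls by at least $H(y)-C(y)$. So $d(0)\ge d^*$. □

LEMMA 5.2. *Suppose the moves join the states in a line. Fix $y$ and let $U=C+\gamma\,\mathrm{dist}(\cdot,y)$. Let $I$ be an interval containing $y$ with $U(y)=\min_IU$. Suppose each outside neighbor of $I$ has $U\ge\max_IU$. Then every state of $I$ feeds $y$.*

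*Proof.* List the states by decreasing distance from $y$. For this bias, $V(s,s')=(U(s')-U(s))^+$. Put $h=\max_IU$ and $\theta=h-U(y)$. Take a forest minimizing $V(F)+\theta|\rho(F)|$.

Charge each $s\in I$ with $U(s)$ plus the weight of its outgoing move, or with $U(s)+\theta$ if it is a root. A move inside $I$ is charged the height $\max(U(s),U(s'))\le h$ of its edge, and no edge is used twice. Every other state of $I$ is charged at least $h$. Since $I$ has $|I|-1$ edges, the total charge is at least $h$ plus the sum of their heights.

Directing all of $I$ toward a root at $y$ gives exactly that charge, and leaves a forest. This forest is therefore also minimal. □

### 5.1. *Reaching the Optimum*

THEOREM 5.3. *We have $\gamma^*\ge\Delta/\ell$. Under (14), annealing converges robustly to $S_0$ whenever*

$$\gamma<\Delta/\ell\quad\text{and}\quad\sum_te^{-(d^*+(\ell-1)\gamma_t)/T_t}=\infty.$$

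*For every $\ell\ge2$, $\Delta>0$ and $d^*\ge0$, there is a space on which both conditions are necessary.*

*Proof.* The first two statements follow from Lemma 5.1 and Corollary 4.5.

For the last, take the line $0,1,\dots,\ell$ with $C(0)=0$, $C(1)=\Delta+d^*$, and $C(i)=\Delta$ for $i\ge2$. At $\gamma=\Delta/\ell$, Lemma 5.2 with $I=S$ shows that $0$ feeds $\ell$. So $\gamma^*=\Delta/\ell$.

Use the same bias at any $\gamma\le\Delta$. In the only forest with roots $\{0\}$, delete $(1,0)$ and reverse the other moves. The weight falls by at least $U(1)-U(\ell)=d^*+(\ell-1)\gamma$. So $d(\gamma)$ equals this value. □

The example uses errors that depend on the move. The order $\Delta/\ell$ cannot be improved even for a deterministic cost function $\dot C(s,t)$, as in [10, Theorem 5.3], with both costs evaluated at step $t$.

THEOREM 5.4. *For each $\ell\ge2$ there are a space and a deterministic $\dot C$, with $C\le\dot C\le C+\Delta/(\ell-1)$, such that annealing with $\dot C$ fails to converge in probability to $S_0$ under every nonincreasing schedule.*

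*Proof.* Put $n=\ell-1$ and $\Delta=n\gamma$. On the line $0,\dots,n+1$, let

$$C(0)=0,\qquad C(i)=\Delta+(i-1)\gamma\quad(1\le i\le n),\qquad C(n+1)=\Delta.$$

Let $\dot C(s,t)=C(s)+\gamma$ if $s\le n$ and $s+t$ is even. Otherwise let $\dot C(s,t)=C(s)$.

Write $a_t=e^{-(n-1)\gamma\beta_t}$ and $z_t=\Pr(X_t=n+1)$. At an even time $t$, the move from $0$ to $1$ is accepted with probability $a_t$. If the next $n$ trials all go right, they are all accepted. From time $t$ on, a move out of $n+1$ is accepted with probability at most $a_t$. Hence, for even $t$,

$$z_{t+n+1}\ge(1-2a_t)\,z_{t+n-1}+c\,a_t\Pr(X_t=0).$$

If $\Pr(X_t=0)\to1$, then $z_t\to0$. The inequality then gives $z_{t+n+1}>z_{t+n-1}$ for all large even $t$, a contradiction. □

### 5.2. *Outcome Cost*

Intersections of closed sets are closed, and each nonempty closed set contains $S_0$. So there is a smallest nonempty closed set, which we call $S_\gamma$.

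THEOREM 5.5. *Assume (14) and $\sum_te^{-d(\gamma_t)/T_t}=\infty$. Annealing converges robustly to $B$ if and only if $S_\gamma\subseteq B$. Moreover,*

$$\max_{S_\gamma}C\le\binom N2\gamma.$$

*For each odd $N\ge3$ and $\gamma>0$, some space has $\max_{S_\gamma}C\ge(N^2-1)\gamma/4$.*

*Proof.* The set $B^\circ$ is nonempty exactly when $S_\gamma\subseteq B$, and then $d_{B^\circ}\le d$. So Theorem 4.4 gives the first statement.

Sort the costs as $0=c_1\le\dots\le c_N$. Let $k$ be the first index with $c_{k+1}-c_k>(N-k)\gamma$, or $k=N$ if there is none. By (18), the $k$ cheapest states form a closed set. Also $c_k\le\binom N2\gamma$.

For the lower bound let $N=2M-1$. We build a line of valleys $v_k$ and gates $g_k$. Start with $I_M=\{v_M\}$. For $k=M-1,\dots,1$, form $I_k$ by appending $g_k$ and then $v_k$ to the end of $I_{k+1}$ opposite $v_{k+1}$. Thus $I_k$ has endpoints $v_k,v_{k+1}$ and $2(M-k)$ edges. Put

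$$C(v_1)=0,\qquad C(v_{k+1})=C(v_k)+2(M-k)\gamma,\qquad C(g_k)=C(v_M)+(M-k)N\gamma.$$

Apply Lemma 5.2 with $y=v_{k+1}$ and $I=I_k$. We have $U(v_k)=U(y)$, and all other states of $I_k$ cost at least $C(y)$. The outside neighbors of $I_k$ are gates of smaller index. They cost at least $C(g_k)+N\gamma\ge\max_{I_k}U$.

So $v_k$ feeds $v_{k+1}$ for every $k$, and $v_M\in S_\gamma$. Its cost is $M(M-1)\gamma=(N^2-1)\gamma/4$. □

## 6. *Geometric Schedules*

Greening analyzed geometric cooling on fractal spaces with shrinking errors [10, §6]. We treat every finite space, with a constant range $\gamma<\gamma^*$ for which $d(\gamma)>0$.

Write $d_y=d_{S_0}(y,\gamma)$, and define

$$\alpha=\min\Big\{\frac{D_\gamma(a,y,\theta)}\theta:\ a\in S_0,\ y\notin S_0,\ 0<\theta\le d_y\Big\}.\tag{19}$$

The margin of $S_0$ is positive, so the minimum is attained and $0<\alpha<\infty$.

THEOREM 6.1. *Let $\gamma<\gamma^*$ and $d(\gamma)>0$. Under the geometric schedule $T_t=(\log n)^{-2t/n}$, $0\le t<n$,*

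$$\sup_{\text{runs}}\Pr(X_n\notin S_0)\le n^{-\alpha+o(1)}.$$

*Proof.* Let $m=\lfloor n/\log^3n\rfloor$. Over $2m$ steps, $\beta_t$ grows by at most $4\log\log n/\log n$. So for large $n$, any interval of at most $2m$ steps is a stretch. Call a probability *negligible* if it is smaller than every fixed power of $1/n$ for large $n$.

The first $m$ steps form a stretch at level $1$. By (11) and repeated use of Markov's inequality, the probability of missing $S_0$ throughout them is at most $Ke^{-cm}$, which is negligible.

Otherwise suppose $X_n\notin S_0$, and let $\sigma$ be the last visit to $S_0$. By Lemma 4.2 at a level of at least $\log^2n-1$, the case $\sigma\ge n-m$ is negligible.

In the remaining case, $im\le\sigma<(i+1)m$ for some $i$. Some $y\notin S_0$ occurs at least $m/N$ times among $X_{\sigma+1},\dots,X_{\sigma+m}$. There are $O(\log^3n)$ pairs $(i,y)$. Fix one, and consider the stretch of steps from $im$ to $\min((i+2)m,n)-1$. Put $\beta=\beta_{im}$ and $\theta=(\log m)/\beta$. Fix $\delta\in(0,1)$.

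*Case 1, $d_y\le(1-\delta)\theta$.* By (11), the number $g$ in Lemma 2.5 is at most $Km^{1-\delta}$ on this stretch. Summing (13) over the time of the first of these visits bounds the probability by $2m(1-1/g)^{m/N-1}$. This is negligible.

*Case 2, $d_y>(1-\delta)\theta$.* By (19) and the Lipschitz bound, for every $a\in S_0$,

$$D_\gamma(a,y,\theta)\ge\big((1-\delta)\alpha-2N\delta\big)\theta.$$

Apply Lemma 4.1 from the first visit to $S_0$ at or after $im$. The probability is at most $Km^{-(1-\delta)\alpha+2N\delta}$.

Sum over $(i,y)$. Since $\delta$ is arbitrary, the theorem follows. □

THEOREM 6.2. *Let $\gamma<\gamma^*$ and $d(\gamma)>0$. Uniformly over schedules $T_0\ge\dots\ge T_{n-1}>0$,*

$$\sup_{\text{runs}}\Pr(X_n\notin S_0)\ge n^{-\alpha-o(1)}.$$

*Proof.* Let $(a,y,\theta)$ attain (19). We bring a run to $y$ and then keep it out of $S_0$. No constant below depends on the schedule.

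*Holding.* There are $\kappa,c>0$ with this property: if

$$\sum_{s=t}^{n-1}e^{-\theta\beta_s}\le\kappa,\tag{20}$$

then some run with $X_t=y$ has $\Pr(X_n\notin S_0)\ge c$.

This is trivial for $t=n$. Otherwise use a bias attaining $d_y$. Put $u_\beta(x)=e^{-\beta d_y}\Gamma_{S_0}(x,y)$, with value $0$ on $S_0$. By (6), $u_\beta$ is bounded and $u_\beta(y)$ is bounded away from zero. One step lowers its expected value by at most $e^{-\beta d_y}\le e^{-\beta\theta}$.

Each $u_\beta(x)$ is a quotient of finite sums of exponentials in $\beta$, so it is eventually monotone. Its variation on $[\beta,\infty)$ therefore tends to zero as $\beta\to\infty$. Condition (20) forces $\beta_t\ge\theta^{-1}\log(1/\kappa)$. For small $\kappa$, both losses are small, and $\mathrm E\,u_{\beta_{n-1}}(X_n)$ stays bounded away from zero. This proves the property.

Let $t_1$ be the least time satisfying (20). It now suffices to visit $y$ during $[t_1,n]$ with probability at least $n^{-\alpha-o(1)}$.

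*Reaching $y$.* Start from the uniform distribution and make no errors. The measure $e^{-\beta_tC}/N$ is invariant for step $t$ and nonincreasing in $t$. By induction,

$$\Pr(X_t=x)\ge e^{-\beta_{t-1}C(x)}/N\qquad(t\ge1).\tag{21}$$

If $t_1=0$ or $\beta_{t_1-1}\le\sqrt{\log n}$, then $\Pr(X_{t_1}=y)\ge n^{-o(1)}$, and we are done.

Otherwise, for large $n$, the minimality of $t_1$ makes the sum in (20) at least $\kappa/2$ at $t=t_1$. Terms below $\kappa/(4n)$ contribute at most $\kappa/4$. Group the remaining terms by $\lfloor\beta_s\rfloor$. We obtain an integer $k$ with

$$\sqrt{\log n}-1\le k\le\theta^{-1}\log(4n/\kappa)$$

such that the number $L$ of steps $s\ge t_1$ with $k\le\beta_s<k+1$ satisfies

$$ce^{\theta k}/\log n\le L\le Ke^{\theta k}.$$

The upper bound comes from (20). Put $\lambda=(\log^2n)/L$. Then $\lambda\le1$ for large $n$, and $\lambda=e^{-\theta k}n^{o(1)}$.

By (21), the run is at $a$ with probability at least $1/N$ when these $L$ steps begin. Condition on this, and switch to a bias attaining $D_\gamma(a,y,\theta)$. Let $r_\beta(x)=R_\lambda(x,y)$ for this bias at inverse temperature $\beta$. With $\Lambda=N(\gamma+\max C)$, formula (7) gives

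$$r_k(a)\ge n^{-o(1)}e^{-k\alpha\theta}\ge n^{-\alpha-o(1)},\qquad|\partial_\beta\log r_\beta(x)|\le\Lambda.$$

So $e^{\Lambda(\beta-k)}r_\beta$ is nondecreasing in $\beta$. Also $P^\prec r_\beta=(1+\lambda)r_\beta$ away from $y$.

Let $Y_j$ be the state after $j$ of the $L$ steps. Let $\beta^{(j)}$ be the inverse temperature of the $j$th of them, with $\beta^{(0)}=k$. Then

$$(1+\lambda)^{-j}e^{\Lambda(\beta^{(j)}-k)}\,r_{\beta^{(j)}}(Y_j)$$

is a submartingale until the first visit to $y$. Stopping at that visit or at $j=L$,

$$r_k(a)\le e^\Lambda\big(\Pr(Y_j=y\text{ for some }j\le L)+(1+\lambda)^{-L}\big).$$

The last term is at most $2^{-\log^2n}$. So the run visits $y$ with probability at least $n^{-\alpha-o(1)}$. □

At $\gamma=0$ these theorems recover the known optimal exponent [4, 15]. For $\gamma<\Delta/\ell$ with $d(\gamma)>0$, Lemma 5.1 gives

$$\alpha\ge\frac{\Delta-\ell\gamma}{d^*+(\ell-1)\gamma}.$$

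## 7. *Summary*

On a finite space with a symmetric, irreducible generator, annealing tolerates a constant error range, however the errors depend on the run. Theorem 4.4 says exactly which ranges and monotone schedules give uniform convergence to a given set.

¶ An accuracy better than $\Delta/\ell$ is enough at every temperature, and some spaces require it.

¶ Errors of that size call for slower cooling. A logarithmic constant of $d^*+(\ell-1)\gamma$ suffices, and some spaces require it.

¶ Below the threshold, and when $d(\gamma)>0$, geometric cooling has the best worst-case exponent among monotone schedules. It needs no knowledge of the costs or the range.

¶ Equilibrium calculations can understate the damage. Errors that change with time can cost order $N^2\gamma$, where fixed errors cost at most order $N\gamma$.

Except for Theorem 5.4, our lower bounds concern the whole class (2). A narrower class, such as independent noise or stored costs, may permit larger errors. The formulas (8) and (9) are finite, but we do not claim that they can be evaluated efficiently. The constant in the worst-case outcome cost lies asymptotically between $1/4$ and $1/2$, and we have not determined it.
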